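\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\OPT}{OPT}

\begin{document}

\title{Gaussian Proximal Rounding and the Exact Approximability of Scaled Proximal Operators with Separable Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scaled proximal problem: minimize a quadratic whose Hessian has spectrum in $[\alpha,\beta]$, plus a separable penalty $\sum_i\phi(x_i)$. For every proper, nonnegative, lower semicontinuous $\phi$ and all fixed rational $0<\alpha<\beta$, we identify the approximation threshold $\rho^\star$ for the global minimum. It is defined by a scalar Gaussian inequality. Given $\phi$ and its scalar proximal operator, a randomized polynomial-time algorithm attains $\rho^\star+\epsilon$ in expectation, and every ratio below $\rho^\star$ is NP-hard. The threshold is one exactly when $\phi(x)+\alpha x^2/2$ is convex. For the $\ell_0$ penalty it lies between $\sqrt\kappa/4$ and $(\sqrt\kappa+1)/2$, where $\kappa=\beta/\alpha$. For $\kappa\ge16$, the same reduction makes it NP-hard to match the best $k$-sparse least-squares error with $\lfloor\kappa/16\rfloor k$ nonzeros. This proves a conjecture of Axiotis and Sviridenko, in a stronger linear form, assuming only $\mathrm P\ne\mathrm{NP}$. The conjecture was previously known under a Small-Set Expansion hypothesis. The bound also holds for rank, and in both cases it is tight up to a constant factor.
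\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{enalized} least squares and the subproblems of proximal Newton methods share the form
\begin{equation}\label{eq:problem}
\min_{\bm x\in\R^n} f(\bm x):=\underbrace{\tfrac12\|\bm x-\bm c\|_{\bm Q}^2}_{q(\bm x)}+\underbrace{\textstyle\sum_{i=1}^n\phi(x_i)}_{h(\bm x)},
\end{equation}
whose solution map is the scaled proximal operator. We fix numbers $0<\alpha<\beta$ and a proper, lower semicontinuous function $\phi:\R\to[0,+\infty]$. The input consists of the Newton point $\bm c$ and a matrix with $\alpha\bm I\preceq\bm Q\preceq\beta\bm I$. We write $\kappa=\beta/\alpha$ and $f^\star=\min f$.\footnote{If $\bm A^T\bm A=\bm Q$, then $\frac12\|\bm A\bm x-\bm y\|^2$ is such a $q$ plus a nonnegative constant, so our guarantees apply to it. Conversely, our hard instances have this form with rational $\bm A$ and $\bm y=\bm A\bm c$. Take an $LDL^T$ factorization and write each pivot $u/v=uv/v^2$ as a sum of squares, using the binary expansion of $uv$.}

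Examples of $h$ include the $\ell_0$ and $\ell_p$ penalties, the minimax concave penalty (MCP), capped $\ell_1$, and binary constraints. Each is easy to handle when $\bm Q$ is a multiple of $\bm I$.

Zhou and Dai \cite{ZD} point to an efficient solver for general $\bm Q$ as an open problem. They combine proximal steps with the Newton direction, and observe that this often gives better local minima. We ask how good a solution \emph{any} efficient method can guarantee, and we answer the question for each separable penalty and each spectral interval.

\subsection{Brief Discussion of Earlier Work}

For convex $h$, scaled proximal operators are the basic step of proximal Newton methods \cite{LSS}, and structured cases have fast solvers \cite{BF,FG}. For general nonconvex $h$, the analyses of the dogleg method \cite{ZD} and of methods based on the forward-backward envelope \cite{TSP} concern critical points. They do not compare the value reached with $f^\star$.

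Global minimization is hard for sparse regression \cite{Nat,FKT} and for concave penalties \cite{Chen}. These results do not describe how the difficulty depends on $\kappa$.

That dependence has mainly been studied under a sparsity constraint. Axiotis and Sviridenko \cite{AS1} match the best $k$-sparse value, up to an additive error, with $O(\kappa k)$ nonzeros. Here $\kappa$ may be a restricted condition number. They conjectured that no polynomial-time method achieves $O(\kappa^{1-\gamma}k)$ for a fixed $\gamma>0$. Lin, Mirrokni and Woodruff \cite{LMW} proved this under a randomized exact-volume Small-Set Expansion hypothesis. For a rank constraint, the bound in \cite{AS2} is $O(k(\kappa+\log(\Delta/\epsilon)))$, where $\Delta$ is the initial gap. Removing the logarithm is left open there.

Our tools come from approximation algorithms. Gaussian rounding of semidefinite programs (SDPs) goes back to \cite{GW,Nes}, and was applied to $\ell_0$ regression in \cite{DCL}. Under the Unique Games Conjecture, SDPs are optimal for constraint satisfaction \cite{Rag} and for the $L_p$ Grothendieck problem \cite{KNS}. Guruswami, Raghavendra, Saket and Wu \cite{GRSW} replaced that conjecture by smooth Label Cover \cite{Khot} for some geometric problems. Bri\"et, Regev and Saket \cite{BRS} developed the method further.

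We take two ideas from \cite{GRSW,BRS}: encoding Label Cover as a subspace, and proving soundness by a central limit theorem. What we add is a realization of such subspaces by Hessians with a prescribed spectral interval, and a rounding scheme that matches the resulting gap for every $\phi$.

\subsection{Contributions}
\begin{enumerate}
\item We define a threshold $\rho^\star(\phi,\alpha,\beta)\in[1,\kappa]$ by an inequality that involves neither $\bm Q$ nor $n$. Our Gaussian Proximal Rounding (GPR) algorithm attains $\rho^\star+\epsilon$ in expectation, given $\phi$ and its scalar proximal operator (Theorem~\ref{thm:upper}).

\item For rational $\alpha,\beta$, every ratio in $[1,\rho^\star)$ is NP-hard (Theorem~\ref{thm:lower}). No Unique Games or expansion hypothesis is needed.

\item We show that $\rho^\star=1$ if and only if $\phi(x)+\alpha x^2/2$ is convex (Theorem~\ref{thm:dichotomy}). For the $\ell_p$ penalty with $0\le p<1$, we obtain $\rho^\star=\Theta(\kappa^{(1-p)/(2-p)})$ (Proposition~\ref{prop:examples}).

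\item For least squares with a sparsity or rank constraint, allow a factor $a\ge1$ in the error and an integer factor $B\ge1$ in the constraint. The problem is NP-hard if $aB\le\kappa/16$. It is efficiently solvable, up to an additive error, if $aB>\kappa$ (Theorem~\ref{thm:sparse} and Proposition~\ref{prop:average}). The case $a=1$ proves the conjecture of \cite{AS1} under $\mathrm P\ne\mathrm{NP}$, and under $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for randomized methods.
\end{enumerate}

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, and $\|\bm x\|_{\bm Q}^2=\bm x^T\bm Q\bm x$. The number of nonzero entries is $\|\bm x\|_0$, and $[R]=\{1,\dots,R\}$. A random variable $Z$ has standard deviation $\sigma(Z)$. The letter $G$ denotes a standard normal variable independent of everything else. For an index $v$ in a finite set, $\E_v$ is the uniform average.

\section{Preliminaries}

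\begin{definition}[Scalar envelopes]
Let $\theta=\alpha\beta/(\beta-\alpha)$. For $w,c,y\in\R$, put
\begin{align*}
M(w)&=\min_x\big\{\phi(x)+\tfrac\beta2(x-w)^2\big\},\\
e_c(y)&=M(c+y)+\tfrac\theta2y^2 .
\end{align*}
The minimizers in the first line form $\prox_{\phi/\beta}(w)$.
\end{definition}

The value of $\theta$ is chosen so that
\begin{equation}\label{eq:square}
\beta(u-y)^2+\theta y^2=\alpha u^2+(\beta-\alpha)\Big(u-\frac{\beta y}{\beta-\alpha}\Big)^2 .
\end{equation}
Thus $e_c(y)$ is the minimum over $u$ of $\phi(c+u)$ plus half of either side of \eqref{eq:square}.

\begin{definition}[Smooth Label Cover]
An instance is a regular graph $(V,E)$ with a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $L:V\to[R]$ satisfies $e=\{v,w\}$ if $\pi_{e,v}(L(v))=\pi_{e,w}(L(w))$. The instance is $(d,\gamma)$-smooth if every fiber of every $\pi_{e,v}$ has at most $d$ elements and
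\[
\Pr_{e\ni v}[\pi_{e,v}(i)=\pi_{e,v}(i')]\le\gamma\quad\text{for all }v\text{ and }i\ne i'.
\]
\end{definition}

The following is the only hardness result that we import.

\begin{theorem}[\cite{GRSW}; see also \cite{BRS}]\label{thm:lc}
For every $\zeta>0$ there is an integer $d$ such that, for every $\gamma>0$, there are integers $R,R'$ with the following property. Given a $(d,\gamma)$-smooth instance, it is NP-hard to distinguish whether some labeling satisfies all edges, or every labeling satisfies less than a fraction $\zeta$ of them.
\end{theorem}

\subsection{The Proximal Gradient Step and Its Envelope}
The proximal gradient (PG) step with step size $1/\beta$ is
\[
\mathcal P(\bm x)\in\prox_{h/\beta}\big(\bm x-\nabla q(\bm x)/\beta\big).
\]
It minimizes a majorizer of $f$. The minimum value
\begin{equation}\label{eq:fbe}
F(\bm x)=\min_{\bm z}\big\{f(\bm z)+\tfrac12\|\bm z-\bm x\|^2_{\beta\bm I-\bm Q}\big\}
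\end{equation}
is the forward-backward envelope \cite{PB,TSP}. Define
\[
\bm D=\bm I-\frac{\bm Q}{\beta},\qquad
\bm W=\frac{(\beta\bm I-\bm Q)(\bm Q-\alpha\bm I)}{\beta-\alpha}\succeq0 .
\]

\begin{lemma}\label{lem:env}
We have $f(\mathcal P(\bm x))\le F(\bm x)\le f(\bm x)$ and
\begin{equation}\label{eq:split}
F(\bm c+\bm u)=\tfrac12\bm u^T\bm W\bm u+\sum_ie_{c_i}\big((\bm D\bm u)_i\big).
\end{equation}
The functions $\sqrt F$ and $\sqrt M$ are $\sqrt{\beta/2}$-Lipschitz, and $\sqrt{e_c}$ is $\sqrt{(\beta+\theta)/2}$-Lipschitz. Moreover, $e_c(0)\le\kappa\min e_c$ and $f^\star\le F(\bm c)\le\kappa f^\star$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:env}.\end{proof}

One PG step from the Newton point therefore has ratio $\kappa$. Further PG steps need not help. Take $h=\frac12\|\cdot\|_0$, $\bm Q=\operatorname{diag}(1,\kappa)$ and $\bm c=(c_1,0)$, with $c_1$ just above $\kappa^{-1/2}$. Then $\bm c$ is a fixed point, and $f(\bm c)/f^\star=c_1^{-2}$ is close to $\kappa$.

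\section{The GPR Algorithm and Optimality Analysis}

By \eqref{eq:split}, the mean of $F$ at a random point depends only on second moments and one-dimensional marginals. An SDP can optimize over these. The marginals it proposes need not come from any joint law, but Gaussian marginals with the same moments do. This section shows that the cost of this replacement is exactly the approximation threshold.

\subsection{Gaussian replacement and the threshold}

\begin{definition}\label{def:rho}
A number $\rho\ge1$ is \emph{admissible} if there is a pair of real random variables $(S,T)$ with $\E S^2\le\rho$ and $\E T^2\le\rho$ such that
\begin{equation}\label{eq:rho}
\E\,e_c\big(S\,\E Z+T\,\sigma(Z)\,G\big)\le\rho\,\E\,e_c(Z)
\end{equation}
for every $c\in\R$ and every random variable $Z$ with finitely many values. The \emph{threshold} $\rho^\star=\rho^\star(\phi,\alpha,\beta)$ is the infimum of the admissible numbers.
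\end{definition}

It suffices to check variables with three values. Indeed, minimizing the right side on a fixed support, with two moments fixed, is a linear program with three equations.

When a number is not admissible, there is a finite certificate of the following form.

\begin{definition}\label{def:test}
A \emph{test} consists of rationals $w_1,w_2>0$, rationals $c_1,\dots,c_J$, and maps $Z_1,\dots,Z_J:[\ell]\to\mathbb Q$. We regard each $Z_j$ as a random variable under the uniform law on $[\ell]$. The two values of the test are
\begin{align*}
Y&=w_1+w_2+\E_j\E\,e_{c_j}(Z_j),\\
N&=\min_{s,t\in\R}\Big\{w_1s^2+w_2t^2\\
&\qquad\qquad+\E_j\E\,e_{c_j}\big(s\,\E Z_j+t\,\sigma(Z_j)G\big)\Big\}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:dual}
The threshold is admissible, and $\rho^\star\le\kappa$. If $1\le\rho<\rho^\star$, then some test has $N>\rho Y$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

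\subsection{Algorithm development}
Fix a radius $r>0$, an integer $K\ge1$ and the grid $\Gamma=\{jr/K: j=-K,\dots,K\}$. The variables of our relaxation are a vector $\bm m$, a symmetric matrix $\bm X$, and the laws of $\Gamma$-valued random variables $Z_1,\dots,Z_n$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min\quad&\tfrac12\tr(\bm W\bm X)+\textstyle\sum_i\E\,e_{c_i}(Z_i)\\
\text{s.t.}\quad&\bm X\succeq\bm m\bm m^T,\qquad\tr\bm X\le r^2,\\
&|\E Z_i-(\bm D\bm m)_i|\le r/K,&&i\in[n],\\
&|\E Z_i^2-(\bm D\bm X\bm D)_{ii}|\le2r^2/K,&&i\in[n].
\end{aligned}
\end{equation}
The expectations are linear in the unknown probabilities, so \eqref{eq:sdp} is an SDP.

Algorithm~\ref{alg:gpr} searches a plane through the Newton point. One direction is the relaxed mean, and the other is Gaussian. A single PG step is taken from each trial point. The algorithm needs neither $\rho^\star$ nor the law of $(S,T)$.

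\begin{algorithm}[t]
\caption{GPR Algorithm}\label{alg:gpr}
\begin{algorithmic}[1]
\STATE Input: $\bm Q$, $\bm c$, $\epsilon\in(0,1)$.
\STATE Set $U=F(\bm c)$. If $U=0$, return $\mathcal P(\bm c)$.
\STATE Choose $r>0$ with $2U/\alpha\le r^2\le4U/\alpha$, and set $K=\lceil n/\epsilon^2\rceil$.
\STATE Find a feasible point of \eqref{eq:sdp} within $\epsilon U$ of its optimal value.
\STATE Draw $\bm g\sim\mathcal N(\bm 0,\bm X-\bm m\bm m^T)$.
\STATE Compute $\mathcal P(\bm c+s\bm m+t\bm g)$ for all $s,t\in\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$.
\STATE Output: the computed point $\hat{\bm x}$ with the least value of $f$.
\end{algorithmic}
\end{algorithm}

\subsection{The approximation guarantee and matching hardness}

\begin{theorem}\label{thm:upper}
There are $C,\epsilon_0>0$, depending only on $\kappa$, such that for every instance of \eqref{eq:problem} and every $0<\epsilon\le\epsilon_0$,
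\[
\E f(\hat{\bm x})\le(\rho^\star+C\epsilon)f^\star .
\]
The algorithm evaluates $\phi$ and $\prox_{\phi/\beta}$ at $\operatorname{poly}(n,1/\epsilon)$ points, and its remaining work is polynomial.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For $\ell_0$, MCP and capped $\ell_1$ with rational parameters, these evaluations are given by rational formulas. GPR then runs in polynomial time in the bit model.

We turn to hardness. The next lemma is a variant of the decoding argument in \cite{GRSW,BRS}.

\begin{lemma}\label{lem:subspace}
Fix $\eta\in(0,1)$ and $\Lambda\ge1$. There are an integer $R$ and a polynomial-time map from Boolean formulas to rational linear subspaces $H\subseteq(\R^R)^V$ with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, $H$ contains some $\bm b=(\bm b_v)_{v\in V}$ in which each $\bm b_v$ is a standard basis vector.
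\item Otherwise, every $\bm b\in H$ with $\E_v\|\bm b_v\|^2\le\Lambda$ satisfies $\Pr_v[\|\bm b_v\|_\infty>\eta]\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:subspace}.\end{proof}

We use $\bm b_v$ as the coefficient vector in a sum of independent centered copies of $Z_j$. A basis vector reproduces the centered law of $Z_j$, whereas small coefficients produce a nearly Gaussian law. This turns any test into a family of instances of \eqref{eq:problem}.

\begin{lemma}\label{lem:realize}
Let $\alpha,\beta$ be rational, and fix a test and $\epsilon>0$. There is a polynomial-time map from Boolean formulas to rational pairs $(\bm Q,\bm c)$, with $\alpha\bm I\preceq\bm Q\preceq\beta\bm I$, such that the following hold.
\begin{enumerate}
\item If the formula is satisfiable, there is $\bm y\in\R^n$ for which the coordinate pairs of $(\bm c,\bm y)$ have the same empirical law as $(c_j,Z_j)$ with $j$ uniform, and
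\[
q(\bm c+\bm u)\le\tfrac\beta2\|\bm u-\bm y\|^2+\tfrac\theta2\|\bm y\|^2+n(w_1+w_2)
\]
for all $\bm u$. In particular, $f^\star\le nY$.
\item Otherwise, $f^\star\ge n(N-\epsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:realize}.\end{proof}

\begin{theorem}\label{thm:lower}
Fix a proper, lower semicontinuous $\phi\ge0$, rationals $0<\alpha<\beta$, and $1\le\rho<\rho^\star$. There is a rational $\vartheta>0$ such that, for rational instances of \eqref{eq:problem}, it is NP-hard to distinguish $f^\star\le\vartheta n$ from $f^\star>\rho\vartheta n$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:dual} gives a test with $N>\rho Y$. Choose a rational $\vartheta\ge Y$ and $\epsilon>0$ with $\rho\vartheta<N-\epsilon$, and apply Lemma~\ref{lem:realize}.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} identify $\rho^\star$ as the approximation threshold. We can also decide when it equals one.

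\begin{theorem}\label{thm:dichotomy}
We have $\rho^\star=1$ if and only if $\phi(x)+\alpha x^2/2$ is convex.
\end{theorem}
\begin{proof}See Appendix~\ref{app:dichotomy}.\end{proof}

Thus, outside the range in which every instance is convex, some constant ratio above one is NP-hard, however close $\beta$ is to $\alpha$. This always applies to $\ell_0$, to $\ell_p$ with $0<p<1$, and to capped $\ell_1$. For MCP with concave part $-x^2/(2\nu)$, it applies exactly when $\alpha\nu<1$.

\section{Applications}

\subsection{Nonconvex Penalized Least Squares}

\begin{proposition}\label{prop:examples}
Let $\lambda>0$.
\begin{enumerate}
\item If $h=\lambda\|\cdot\|_0$, then $\sqrt\kappa/4\le\rho^\star\le(\sqrt\kappa+1)/2$.
\item If $\phi(x)=\lambda|x|^p$ with $0<p<1$, then
\[
\tfrac1{16}\kappa^{\frac{1-p}{2-p}}\le\rho^\star\le2\kappa^{\frac{1-p}{2-p}} .
\]
\item If $\phi$ is zero on $\{-1,1\}$ and $+\infty$ elsewhere, then $1+(1-2/\pi)(\kappa-1)\le\rho^\star\le\kappa$.
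\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

For $\ell_0$, the ratio $\kappa$ obtained from the Newton point can therefore be improved to order $\sqrt\kappa$, and any smaller order is NP-hard. For binary least squares, the Newton point already gives the optimal order.

\subsection{Sparsity and Rank Constraints}
Let $\OPT(k)=\min\{q(\bm x):\|\bm x\|_0\le k\}$.

\begin{theorem}\label{thm:sparse}
Fix a rational $\kappa$, a real $a\ge1$ and an integer $B\ge1$ with $aB\le\kappa/16$. Given rational $\bm c$, $\vartheta$ and $\bm I\preceq\bm Q\preceq\kappa\bm I$, and an integer $k$, it is NP-hard to distinguish
\[
\OPT(k)\le\vartheta\quad\text{from}\quad\OPT(Bk)\ge a\vartheta+\frac{n}{128B^2}.
\]
The same holds for quadratics on $n\times n$ matrices with Hessian spectrum in $[1,\kappa]$, with rank in place of $\|\cdot\|_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sparse}.\end{proof}

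Every restricted condition number of these instances is at most $\kappa$. Suppose that a polynomial-time method reached $\OPT(k)+\epsilon$ with $Ck\kappa^{1-\gamma}$ nonzeros, for fixed $C$ and $\gamma\in(0,1]$. Taking $a=1$ and $\kappa=16B$, with $B$ large and $\epsilon$ small, would let it solve an NP-hard problem. This proves the conjecture of \cite{AS1} under the assumptions stated in the introduction. The same argument excludes every factor $o(\kappa)$.

The matching upper bound needs neither separability nor a quadratic loss. Let $g:\R^n\to[0,\infty)$ be $\alpha$-strongly convex with $\beta$-Lipschitz gradient. Let $\mathcal K$ be a nonempty closed set with Euclidean projection $\Pi_{\mathcal K}$, and put $g^\star=\min_{\mathcal K}g$. From $\bm x^0\in\mathcal K$, iterate
\begin{equation}\label{eq:average}
\begin{aligned}
\bm p^j&\in\Pi_{\mathcal K}\big(\bm x^j-\nabla g(\bm x^j)/\alpha\big),\\
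\bm x^{j+1}&=(1-\gamma)\bm x^j+\gamma\bm p^j .
\end{aligned}
\end{equation}
This is an iteration of the block Frank--Wolfe type \cite{AHHL}. We analyze it with a variance penalty, as in $Q$-aggregation \cite{DRZ}, and then apply Maurey's sampling argument, as in \cite{SSZ}.

\begin{proposition}\label{prop:average}
Let $a\ge1$, let $B\ge1$ be an integer with $aB>\kappa$, and set $\gamma=1/\kappa-1/(aB)$. After $j$ steps of \eqref{eq:average}, one can compute deterministically, with $\operatorname{poly}(n,j,B)$ further operations, an average $\hat{\bm x}$ of $B$ points of $\mathcal K$ such that
\[
g(\hat{\bm x})\le a\big[g^\star+(1-\gamma)^j(g(\bm x^0)-g^\star)\big].
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:average}.\end{proof}

An average of $B$ matrices of rank at most $k$ has rank at most $Bk$, and likewise for sparsity. With $a=1$ and $B=\lceil2\kappa\rceil$, we reach $g^\star+\epsilon$ at rank $\lceil2\kappa\rceil k$, using $O(\kappa\log(\Delta/\epsilon))$ truncated singular value decompositions. For the global condition number, this removes the logarithm from the rank bound of \cite{AS2}. By Theorem~\ref{thm:sparse}, the resulting order is optimal.

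\section{Conclusion}
For nonnegative separable penalties, one scalar Gaussian inequality determines how well the scaled proximal problem can be approximated. GPR approaches this threshold, and improving on it is NP-hard. The same construction gives a linear condition-number barrier for sparse and low-rank least squares. These results concern the worst case. For $\ell_0$ we have located the threshold within a factor of about two, but have not evaluated it in closed form.

\appendices

\section{Proof of Lemma \ref{lem:env}}\label{app:env}
The function minimized in \eqref{eq:fbe} equals
\[
q(\bm x)+\langle\nabla q(\bm x),\bm z-\bm x\rangle+\tfrac\beta2\|\bm z-\bm x\|^2+h(\bm z),
\]
so $\mathcal P(\bm x)$ is a minimizer. This gives $f(\mathcal P(\bm x))\le F(\bm x)$, and $\bm z=\bm x$ gives $F(\bm x)\le f(\bm x)$. Completing the square yields
\[
F(\bm c+\bm u)=\tfrac12\bm u^T(\bm Q-\bm Q^2/\beta)\bm u+\sum_iM\big(c_i+(\bm D\bm u)_i\big).
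\]
Since $\bm Q-\bm Q^2/\beta=\bm W+\theta\bm D^2$, we obtain \eqref{eq:split}.

The number $\sqrt{e_c(y)}$ is the infimum, over $x\in\operatorname{dom}\phi$, of the norm of
\[
\big(\sqrt{\phi(x)},\ \sqrt{\beta/2}\,(x-c-y),\ \sqrt{\theta/2}\,y\big).
\]
Each such norm is $\sqrt{(\beta+\theta)/2}$-Lipschitz in $y$, hence so is the infimum. The same argument applies to $\sqrt M$ and $\sqrt F$.

By \eqref{eq:square}, $\min e_c=\min_u\{\phi(c+u)+\alpha u^2/2\}$. As $\phi\ge0$, this is at least $M(c)/\kappa=e_c(0)/\kappa$. Summing over coordinates gives $f^\star\ge\sum_i\min e_{c_i}\ge F(\bm c)/\kappa$. Finally, $f^\star\le f(\mathcal P(\bm c))\le F(\bm c)$.

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}
By Lemma~\ref{lem:env}, the choice $S=T=0$ shows that $\kappa$ is admissible.

For $\rho\ge1$, let $\mathcal G_\rho$ consist of the following functions of $(s,t)\in\R^2$: $s^2-\rho$, $t^2-\rho$, and
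\[
\E\,e_c\big(s\,\E Z+t\,\sigma(Z)G\big)-\rho\,\E\,e_c(Z)
\]
for all $c$ and all finitely valued $Z$. These functions are bounded below. They are continuous, because $e_c(y)$ is jointly continuous with at most quadratic growth.

Hence $\mu\mapsto\int\psi\,d\mu$ is weakly lower semicontinuous on probability measures for each $\psi\in\mathcal G_\rho$. Also, measures with uniformly bounded second moments form a tight set. The laws of $(S,T)$ that witness the admissibility of $\rho$ therefore form a compact set. These sets are nonempty and decrease as $\rho\downarrow\rho^\star$. Any law in their intersection witnesses $\rho^\star$.

Now let $1\le\rho<\rho^\star$. For $\epsilon>0$ and a finite $\mathcal F\subset\mathcal G_\rho$ containing the first two functions, consider the measures with $\int\psi\,d\mu\le\epsilon$ for all $\psi\in\mathcal F$. These compact sets are directed under inclusion and have empty intersection, so one of them is empty.

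For that $\mathcal F$ and $\epsilon$, the convex hull of the vectors $(\psi(s,t))_{\psi\in\mathcal F}$ misses $(-\infty,\epsilon]^{\mathcal F}$. Separation gives nonnegative weights $\lambda_\psi$, summing to one, with $\sum_\psi\lambda_\psi\psi\ge\epsilon$ on $\R^2$. This says that $N\ge\rho Y+\epsilon$ for a test with real data and arbitrary nonnegative weights on the pairs $(c_j,Z_j)$.

It remains to put this test in the required form. Increase all weights slightly, adding a pair if there is none. This cannot decrease $N$ and changes $Y$ only slightly. Once $w_1,w_2>0$, the minimization defining $N$ can be confined to one compact set for all nearby data. Thus $N$ and $Y$ are continuous in the data.

We may therefore make all weights, centers, values and probabilities rational while keeping $N>\rho Y$. Divide all weights by the total weight of the pairs. Finally, repeat pairs and outcomes to make their laws uniform.

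\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
If $U=0$, then $f(\mathcal P(\bm c))=0$. Assume $U>0$. Constants in $O(\cdot)$ depend only on $\kappa$. Since $U\le\kappa f^\star$, we have $(\beta+\theta)r^2=O(f^\star)$.

For a number $A\ge0$ and a random vector $\bm y$, put $\mathcal E_A(\bm y)=A+\E\sum_ie_{c_i}(y_i)$. Lemma~\ref{lem:env} and Minkowski's inequality give
\begin{equation}\label{eq:mink}
\sqrt{\mathcal E_A(\bm y')}\le\sqrt{\mathcal E_A(\bm y)}+\sqrt{\tfrac{\beta+\theta}2\,\E\|\bm y-\bm y'\|^2}.
\end{equation}

\emph{The value of the relaxation.}
Let $\bm c+\bm u$ minimize $f$. Then $\alpha\|\bm u\|^2/2\le U$, so $\|\bm D\bm u\|\le\|\bm u\|\le r$. Take $\bm m=\bm u$ and $\bm X=\bm u\bm u^T$, and let $Z_i$ be a grid point nearest to $(\bm D\bm u)_i$. This point is feasible for \eqref{eq:sdp}.

The total squared rounding error is at most $nr^2/K^2\le\epsilon^2r^2$, and $F(\bm c+\bm u)\le f^\star$. By \eqref{eq:split} and \eqref{eq:mink}, the point found by the algorithm has value
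\[
v\le(1+O(\epsilon))f^\star .
\]

\emph{Gaussian replacement.}
From now on, $\bm m,\bm X,Z_i$ denote the point found. Put $\bm\Sigma=\bm X-\bm m\bm m^T$, $\mu_i=(\bm D\bm m)_i$ and $\sigma_i=\sqrt{(\bm D\bm\Sigma\bm D)_{ii}}$. Define $\Phi(s,t)=\E_{\bm g}F(\bm c+s\bm m+t\bm g)$. By \eqref{eq:split},
\begin{align*}
\Phi(s,t)={}&\tfrac{s^2}2\bm m^T\bm W\bm m+\tfrac{t^2}2\tr(\bm W\bm\Sigma)\\
&+\sum_i\E\,e_{c_i}(s\mu_i+t\sigma_iG).
\end{align*}
Both $|\mu_i|$ and $|\E Z_i|$ are at most $r$. The constraints therefore imply $|\mu_i-\E Z_i|\le r/K$ and
\[
(\sigma_i-\sigma(Z_i))^2\le|\sigma_i^2-\sigma(Z_i)^2|\le4r^2/K .
\]

Let $(S,T)$ witness $\rho^\star$. In the expression for $\E\Phi(S,T)$, replace each $(\mu_i,\sigma_i)$ by $(\E Z_i,\sigma(Z_i))$. By Definition~\ref{def:rho} and $\bm W\succeq0$, the result is at most $\rho^\star v$. The replacement changes the arguments by a total mean square of at most $5n\rho^\star r^2/K\le5\kappa\epsilon^2r^2$. Hence \eqref{eq:mink} gives
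\[
\E\Phi(S,T)\le(\rho^\star+O(\epsilon))f^\star .
\]

\emph{The search over the plane.}
As $\E(S^2+T^2)\le2\kappa$, some $(s,t)$ satisfies
\[
\Phi(s,t)+\epsilon f^\star(s^2+t^2)\le(\rho^\star+O(\epsilon))f^\star .
\]
In particular $s^2+t^2=O(1/\epsilon)$. For small $\epsilon$, some trial pair $(s',t')$ is therefore within $\epsilon$ of $(s,t)$ in each coordinate.

The two corresponding points differ by a mean square of at most $\epsilon^2\tr\bm X\le\epsilon^2r^2$. Since $\sqrt F$ is Lipschitz, Minkowski's inequality gives $\Phi(s',t')\le(\rho^\star+O(\epsilon))f^\star$. Finally, $\E f(\hat{\bm x})\le\Phi(s',t')$ by Lemma~\ref{lem:env}.

\emph{Cost.}
There are $O(nK+n\epsilon^{-4})$ scalar evaluations. Rescale lengths by $r$ and values by $U$. The objective coefficients in \eqref{eq:sdp} are then $O(1)$, and the feasible set has polynomial diameter.

Within its affine hull, the feasible set contains a ball of radius $1/\operatorname{poly}(n,K)$. As its center, take $\bm m=\bm0$, $\bm X=\bm I/(2nK)$, and laws that put mass $1-1/(2K)$ at zero and spread the rest uniformly over the grid. The ellipsoid method \cite{GLS} therefore performs Step 4 in polynomial time.

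Replacing $\bm g$ by a rational vector within root mean square distance $\epsilon^2r$ only changes $C$, again because $\sqrt F$ is Lipschitz.

\section{Proof of Lemma \ref{lem:subspace}}\label{app:subspace}
Set $\Lambda'=8\Lambda/\eta$ and $\zeta=\frac\eta2(\eta^2/(4\Lambda'))^2$. Take $d$ from Theorem~\ref{thm:lc}, and set $\xi=\eta/(4d)$ and $\gamma=\eta\xi^4/(8\Lambda'^2)$. Reduce the formula to a $(d,\gamma)$-smooth instance. Define $H$ by the equations
\[
\sum_{i\in\pi_{e,v}^{-1}(l)}b_{v,i}=\sum_{i\in\pi_{e,w}^{-1}(l)}b_{w,i},\qquad e=\{v,w\},\ l\in[R'].
\]
The basis vectors of a satisfying labeling solve these equations, which proves the first claim.

For the second claim, suppose that $\bm b\in H$ has $\E_v\|\bm b_v\|^2\le\Lambda$ and $\Pr_v[\|\bm b_v\|_\infty>\eta]>\eta$. Choose a uniformly random oriented edge $e=(v,w)$. Each endpoint is uniform by regularity.

Call the endpoint $v$ \emph{bad} if $\|\bm b_v\|^2>\Lambda'$, or if some fiber of $\pi_{e,v}$ contains two entries of $\bm b_v$ of magnitude above $\xi$. The first event has probability at most $\eta/8$. If it fails, at most $\Lambda'/\xi^2$ entries exceed $\xi$ in magnitude. Smoothness then bounds the probability of the second event by $\gamma\Lambda'^2/\xi^4=\eta/8$. The same bounds hold for $w$.

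With probability at least $\eta/2$, neither endpoint is bad and some $|b_{v,i}|>\eta$. In that case the sum over the fiber containing $i$ has magnitude above $\eta-d\xi=3\eta/4$. The corresponding fiber at $w$ has the same sum, and at most one of its entries exceeds $\xi$ in magnitude. It must therefore contain an entry of magnitude above $\eta/2$.

Label each vertex $v$ independently and uniformly from $\{i:|b_{v,i}|>\eta/2\}$, or arbitrarily if this set is empty. On the edges just described, the two sets contain a satisfying pair, and each has size at most $4\Lambda'/\eta^2$. The expected fraction of satisfied edges is at least $\zeta$. Hence the formula is satisfiable.

\section{Proof of Lemma \ref{lem:realize}}\label{app:realize}
Write $m_j=\E Z_j$. For $s\in\R$ and a real vector $\bm z$ of any finite length, define
\begin{align*}
\Psi(s,\bm z)={}&w_1s^2+w_2\|\bm z\|^2\\
&+\E_{j,\bm\omega}\,e_{c_j}\Big(sm_j+\sum_iz_i\big(Z_j(\omega_i)-m_j\big)\Big),
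\end{align*}
where the $\omega_i$ are independent and uniform on $[\ell]$.

\emph{Small coefficients.}
We claim that there is $\eta\in(0,1)$, independent of $s$ and of the length of $\bm z$, such that
\begin{equation}\label{eq:clt}
\|\bm z\|_\infty\le\eta\quad\Longrightarrow\quad\Psi(s,\bm z)\ge N-\epsilon/2 .
\end{equation}
Otherwise there are $(s^k,\bm z^k)$ with $\|\bm z^k\|_\infty\to0$ and $\Psi(s^k,\bm z^k)<N-\epsilon/2$. Since $w_1,w_2>0$, we may pass to a subsequence with $s^k\to s$ and $\|\bm z^k\|\to t$.

For each $j$, the summands $z_i^k(Z_j(\omega_i)-m_j)$ are independent and centered, and they tend to zero uniformly. Their total variance tends to $t^2\sigma(Z_j)^2$. Their sum thus converges in law to $t\sigma(Z_j)G$, by Lindeberg's theorem, or by Chebyshev's inequality if the limiting variance is zero. As $e_{c_j}$ is continuous and nonnegative, $\liminf_k\Psi(s^k,\bm z^k)\ge N$. This contradiction proves \eqref{eq:clt}.

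Decrease $\eta$ so that $\eta N\le\epsilon/2$. Apply Lemma~\ref{lem:subspace} with $\Lambda=1+N/w_2$ to obtain $R$, $V$ and $H$.

\emph{The instance.}
Index the coordinates by $(v,j,\bm\omega)\in V\times[J]\times[\ell]^R$. Then $n=|V|J\ell^R$ is a constant multiple of $|V|$. Let $\bm c$ have entry $c_j$ at $(v,j,\bm\omega)$. Define a linear map $\bm y:\R\times H\to\R^n$ by
\[
\bm y(s,\bm b)_{v,j,\bm\omega}=sm_j+\sum_{i=1}^Rb_{v,i}\big(Z_j(\omega_i)-m_j\big),
\]
and define $\bm Q$ by
\begin{multline}\label{eq:Q}
\tfrac12\|\bm u\|_{\bm Q}^2=\min_{s\in\R,\,\bm b\in H}\Big\{\tfrac\beta2\|\bm u-\bm y(s,\bm b)\|^2+\tfrac\theta2\|\bm y(s,\bm b)\|^2\\
+n\big(w_1s^2+w_2\E_v\|\bm b_v\|^2\big)\Big\}.
\end{multline}
The expression in braces is a rational quadratic form whose $(s,\bm b)$ block is positive definite. So $\bm Q$ is a Schur complement, which is rational and computable in polynomial time. The choice $(s,\bm b)=0$ gives $\bm Q\preceq\beta\bm I$, and \eqref{eq:square} gives $\bm Q\succeq\alpha\bm I$.

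Add $h(\bm c+\bm u)$ to \eqref{eq:Q} and minimize over $\bm u$ first. That minimization separates over coordinates, and yields
\begin{equation}\label{eq:value}
f^\star/n=\inf_{s\in\R,\,\bm b\in H}\E_v\Psi(s,\bm b_v).
\end{equation}

\emph{Satisfiable formulas.}
Take $s=1$, and take $\bm b\in H$ with each $\bm b_v$ a basis vector, say of index $L(v)$. Then $\bm y(1,\bm b)_{v,j,\bm\omega}=Z_j(\omega_{L(v)})$. The first claim follows from \eqref{eq:Q} and \eqref{eq:value}.

\emph{Unsatisfiable formulas.}
Fix $s$ and $\bm b\in H$. If $\E_v\|\bm b_v\|^2>\Lambda$, then $\E_v\Psi(s,\bm b_v)\ge w_2\Lambda\ge N$. Otherwise \eqref{eq:clt} applies to at least a fraction $1-\eta$ of the vertices. Since $\Psi\ge0$,
\[
\E_v\Psi(s,\bm b_v)\ge(1-\eta)(N-\epsilon/2)\ge N-\epsilon .
\]
The second claim follows from \eqref{eq:value}.

\section{Proof of Theorem \ref{thm:dichotomy}}\label{app:dichotomy}
Let $\psi(x)=\phi(x)+\alpha x^2/2$. If $\psi$ is convex, the right side of \eqref{eq:square} expresses $e_c$ as a partial minimum of a jointly convex function. Jensen's inequality then gives \eqref{eq:rho} with $\rho=1$ and $(S,T)=(1,0)$.

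Suppose that $\psi$ is not convex. Let $A(c)$ be the set of minimizers of $\psi(x)-\alpha cx$, which is nonempty and compact. By \eqref{eq:square},
\begin{equation}\label{eq:argmin}
\arg\min e_c=(1-1/\kappa)\,(A(c)-c).
\end{equation}

Choose $x$ at which the convex envelope of $\psi$ is strictly below $\psi$. Since $\psi$ is lower semicontinuous and grows superlinearly, the value of the envelope at $x$ is attained by a convex combination of two points $x_1<x<x_2$ \cite[Cor.~3.47]{RW}. Let $\alpha c$ be a subgradient of the envelope at $x$. Then $x_1,x_2\in A(c)$ and $x\notin A(c)$. So there is a two-valued $Z$, with values in $\arg\min e_c$, such that $\sigma(Z)>0$ and $\E Z\notin\arg\min e_c$.

The map $A$ is monotone, hence single-valued outside a countable set. If it were the identity wherever it is single-valued, monotonicity would make it the identity everywhere. This is false at $c$. By \eqref{eq:argmin}, some $e_{c'}$ therefore has a unique minimizer $y'\ne0$.

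Assume that $(S,T)$ witnesses $\rho=1$. Applying \eqref{eq:rho} to $c'$ and the constant variable $y'$ forces $S=1$ almost surely. Applying it to $(c,Z)$ then forces
\[
\E Z+T\sigma(Z)G\in\arg\min e_c\quad\text{almost surely}.
\]
This fails when $T=0$, by the choice of $Z$. Given any $T\ne0$, it fails with positive probability, since $\arg\min e_c$ is bounded. Thus $1$ is not admissible, and Lemma~\ref{lem:dual} gives $\rho^\star>1$.

\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}
Rescaling the variable and the objective preserves $\rho^\star$. We may thus take $\alpha=1$, $\beta=\kappa$ and $\theta=\kappa/(\kappa-1)$. In the first two parts we may also take $\phi(x)=|x|^p/2$, where $|x|^0$ is one for $x\ne0$ and zero for $x=0$.

\emph{Lower bounds for $0\le p<1$.}
Let $\delta=\kappa^{-1/(2-p)}$, and let $X\in\{0,1\}$ have mean $\delta$. Take $c=\delta$ and $Z=(1-1/\kappa)(X-\delta)$. Using $u=X-\delta$ in \eqref{eq:square} gives
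\[
\E\,e_c(Z)\le\tfrac12\big(\delta+\delta(1-\delta)\big)\le\delta .
\]
Since $\E Z=0$, the argument on the left of \eqref{eq:rho} is nonnegative with probability at least $1/2$. Scaling a minimizer toward zero shows that $M$ is nondecreasing on $[0,\infty)$. Hence $\rho^\star\ge M(\delta)/(2\delta)$.

For $p=0$ we have $2M(\delta)=1$. For $p>0$, considering $|x|\ge\delta/2$ and $|x|<\delta/2$ separately gives
\[
2M(\delta)\ge\min\{(\delta/2)^p,\kappa\delta^2/4\}=\delta^p/4 .
\]
Both lower bounds follow.

\emph{Upper bound for $p=0$.}
We use $(S,T)=(1,0)$. By \eqref{eq:square}, for all real $z$ and $v$,
\[
2M(z)=\min\{1,\kappa z^2\}\ge\min\{1,v^2\}-\theta(z-v)^2 .
\]
Put $w=c+\E Z$, and assume $w\ge0$ by symmetry. Taking expectations at $z=c+Z$ gives
\[
2\E\,e_c(Z)\ge\min\{1,v^2\}-\theta(w-v)^2+\theta(\E Z)^2 .
\]
Let $\rho=(\sqrt\kappa+1)/2$, so that $\theta(1-\kappa^{-1/2})^2=1-1/\rho$. Choose $v=\sqrt\kappa\,w$ if $w\le\kappa^{-1/2}$, and $v=\max\{1,w\}$ otherwise. In both cases the first two terms sum to at least $2M(w)/\rho$. Therefore $e_c(\E Z)\le\rho\,\E\,e_c(Z)$.

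\emph{Upper bound for $0<p<1$.}
We again use $(S,T)=(1,0)$. Let $X\in\prox_{\phi/\kappa}(c+Z)$, and put
\[
A=\tfrac\kappa2(\E X-c-\E Z)^2+\tfrac\theta2(\E Z)^2 .
\]
Applying \eqref{eq:square} to the centered variables gives
\[
\E\,e_c(Z)\ge A+\E\phi(X)+\tfrac12\sigma(X)^2 .
\]
Let $\bar X$ be the average of $j$ independent copies of $X$. Subadditivity gives $\E\phi(\bar X)\le j^{1-p}\E\phi(X)$. Using $\bar X$ as a candidate in $M(c+\E Z)$, we obtain
\[
e_c(\E Z)\le A+j^{1-p}\E\phi(X)+\tfrac{\kappa}{2j}\sigma(X)^2 .
\]
Thus $\rho^\star\le\max\{j^{1-p},\kappa/j\}$. Take $j=\lceil\kappa^{1/(2-p)}\rceil$.

\emph{Binary constraints.}
Here $2e_0(y)=\kappa(|y|-1)^2+\theta y^2$. The symmetric variable $Z=\pm(1-1/\kappa)$ has $2\E\,e_0(Z)=1$. For every $t\ge0$,
\begin{align*}
2\E\,e_0(tG)&=(\kappa+\theta)t^2-2\kappa t\sqrt{2/\pi}+\kappa\\
&\ge\kappa-\tfrac2\pi(\kappa-1).
\end{align*}
This is the lower bound. The upper bound is part of Lemma~\ref{lem:dual}.

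\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}
Set $\alpha=1$, $\beta=\kappa$, $\delta=1/(4B)$ and $h=\lambda\|\cdot\|_0$, with $\lambda=\kappa\delta^2/2$. Let $X$ be the indicator of one point of $[4B]$. Use the test with $J=1$ and
\[
c_1=\delta,\quad Z_1=(1-1/\kappa)(X-\delta),\quad w_1=w_2=\delta^2/8 .
\]
We have $\E Z_1=0$, and $e_\delta(y)\ge\lambda$ for $y\ge0$. Hence $N\ge\lambda/2$.

Apply Lemma~\ref{lem:realize} with $\epsilon=\delta^2/8$. Set $\vartheta=n(\delta/2-\delta^2/4)$ and $k=\delta n$, which is an integer by construction.

If the formula is satisfiable, take $\bm y$ from the lemma and put $\bm u=\bm y/(1-1/\kappa)$. Then $\bm c+\bm u$ is a zero-one vector with $k$ ones. By \eqref{eq:square},
\[
q(\bm c+\bm u)\le\tfrac12\|\bm u\|^2+\tfrac14n\delta^2=\tfrac n2\delta(1-\delta)+\tfrac14n\delta^2=\vartheta .
\]

If the formula is unsatisfiable, every $\bm x$ with $\|\bm x\|_0\le Bk=n/4$ satisfies
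\begin{align*}
q(\bm x)&\ge f^\star-\lambda n/4\ge n\big(\kappa\delta^2/8-\delta^2/8\big)\\
&\ge n\big(a\delta/2-\delta^2/8\big)\ge a\vartheta+n\delta^2/8 .
\end{align*}
Here we used $\kappa\delta\ge4a$ and $a\ge1$. Since $\delta^2/8=1/(128B^2)$, the first claim follows.

For rank, define
\[
\tilde q(\bm X)=q(\operatorname{diag}\bm X)+\tfrac\kappa2\sum_{i\ne j}X_{ij}^2 .
\]
Its Hessian has spectrum in $[1,\kappa]$. By \eqref{eq:Q}, $\tilde q(\bm X)$ is the minimum over $(s,\bm b)$ of
\[
\tfrac\kappa2\big\|\bm X-\operatorname{Diag}(\bm c+\bm y(s,\bm b))\big\|_F^2
\]
plus terms independent of $\bm X$. By the Eckart--Young theorem, a diagonal matrix has a diagonal best approximation of rank at most $k'$. So the minimum of $\tilde q$ over rank at most $k'$ equals $\OPT(k')$ for every $k'$, and the same gap holds.

\section{Proof of Proposition \ref{prop:average}}\label{app:average}
Let $\nu_0$ be the point mass at $\bm x^0$. Let $\nu_{j+1}$ be the mixture of $\nu_j$, with weight $1-\gamma$, and the point mass at $\bm p^j$. Then $\nu_j$ is supported on at most $j+1$ points of $\mathcal K$ and has mean $\bm x^j$. With $\bm d=\bm p^j-\bm x^j$, its total variance obeys
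\[
V_{j+1}=(1-\gamma)V_j+\gamma(1-\gamma)\|\bm d\|^2 .
\]
Put $\Phi_j=g(\bm x^j)+\beta V_j/(2aB)$. Smoothness and the identity $\beta\gamma+\beta/(aB)=\alpha$ give
\begin{align*}
\Phi_{j+1}\le{}&(1-\gamma)\Phi_j\\
&+\gamma\big[g(\bm x^j)+\langle\nabla g(\bm x^j),\bm d\rangle+\tfrac\alpha2\|\bm d\|^2\big].
\end{align*}
The point $\bm p^j$ minimizes the bracket over $\mathcal K$, so strong convexity bounds the bracket by $g^\star$. Hence
\[
\Phi_j\le g^\star+(1-\gamma)^j(g(\bm x^0)-g^\star).
\]

Let $\hat{\bm x}$ be the average of $B$ independent draws from $\nu_j$. The quadratic
\[
g(\bm x^j)+\langle\nabla g(\bm x^j),\hat{\bm x}-\bm x^j\rangle+\tfrac\beta2\|\hat{\bm x}-\bm x^j\|^2
\]
majorizes $g(\hat{\bm x})$. Its mean is $g(\bm x^j)+\beta V_j/(2B)\le a\Phi_j$. Fix the draws one at a time, each time choosing the support point that minimizes the conditional mean of this quadratic. The conditional means are explicit and never increase, which proves the claim.

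\begin{thebibliography}{99}
\bibitem{ZD} Y. Zhou and W. Dai, ``Proximal dogleg opportunistic majorization for nonconvex and nonsmooth optimization,'' arXiv:2402.19176, 2024.
\bibitem{LSS} J. D. Lee, Y. Sun, and M. A. Saunders, ``Proximal Newton-type methods for minimizing composite functions,'' \emph{SIAM J. Optim.}, vol. 24, 2014.
\bibitem{BF} S. Becker and M. J. Fadili, ``A quasi-Newton proximal splitting method,'' arXiv:1206.1156, 2012.
\bibitem{FG} M. P. Friedlander and G. Goh, ``Efficient evaluation of scaled proximal operators,'' arXiv:1603.05719, 2016.
\bibitem{TSP} A. Themelis, L. Stella, and P. Patrinos, ``Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
\bibitem{Nat} B. K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
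\bibitem{FKT} D. Foster, H. Karloff, and J. Thaler, ``Variable selection is hard,'' in \emph{Proc. COLT}, 2015.
\bibitem{Chen} Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin, ``Strong NP-hardness for sparse optimization with concave penalty functions,'' in \emph{Proc. ICML}, 2017.
\bibitem{AS1} K. Axiotis and M. Sviridenko, ``Sparse convex optimization via adaptively regularized hard thresholding,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{LMW} H. Lin, V. Mirrokni, and D. P. Woodruff, ``The condition-number barrier in sparse least squares,'' arXiv:2608.02588, 2026.
\bibitem{AS2} K. Axiotis and M. Sviridenko, ``Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime,'' in \emph{Proc. ICML}, 2022.
\bibitem{GW} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol. 42, 1995.
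\bibitem{Nes} Y. Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol. 9, 1998.
\bibitem{DCL} H. Dong, K. Chen, and J. Linderoth, ``Regularization vs. relaxation: A conic optimization perspective of statistical variable selection,'' arXiv:1510.06083, 2015.
\bibitem{Rag} P. Raghavendra, ``Optimal algorithms and inapproximability results for every CSP?'' in \emph{Proc. STOC}, 2008.
\bibitem{KNS} G. Kindler, A. Naor, and G. Schechtman, ``The UGC hardness threshold of the $L_p$ Grothendieck problem,'' \emph{Math. Oper. Res.}, vol. 35, 2010.
\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, ``Bypassing UGC from some optimal geometric inapproximability results,'' \emph{ACM Trans. Algorithms}, vol. 12, 2016.
\bibitem{Khot} S. Khot, ``Hardness results for coloring 3-colorable 3-uniform hypergraphs,'' in \emph{Proc. FOCS}, 2002.
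\bibitem{BRS} J. Bri\"et, O. Regev, and R. Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' \emph{Theory Comput.}, vol. 13, 2017.
\bibitem{PB} P. Patrinos and A. Bemporad, ``Proximal Newton methods for convex composite optimization,'' in \emph{Proc. IEEE CDC}, 2013.
\bibitem{AHHL} Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, ``Linear convergence of a Frank--Wolfe type algorithm over trace-norm balls,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{DRZ} D. Dai, P. Rigollet, and T. Zhang, ``Deviation optimal learning using greedy $Q$-aggregation,'' \emph{Ann. Statist.}, vol. 40, 2012.
\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro, and T. Zhang, ``Trading accuracy for sparsity in optimization problems with sparsity constraints,'' \emph{SIAM J. Optim.}, vol. 20, 2010.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
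\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\end{thebibliography}
\end{document}
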